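# Shifted Deterministic Equivalents: Size-Free Element-Wise Bounds for RZF and ZF in Rayleigh-Fading Clustered Cell-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic equivalents give fast rate estimates for cell-free networks, but their usual justification is a large-system limit. This paper proves that the same fixed-point equations bound the finite system once the regularization of each user is shifted. The user channels are independent centered complex Gaussian vectors with arbitrary covariances. Raising and lowering each regularization by twice the norm of the user's covariance brackets the mean of every user-side diagonal resolvent entry. It also brackets the mean antenna-side resolvent in the semidefinite order. Shifts proportional to $q$ bracket the moments of order $\pm q$. The inequalities contain no error term or dimensional factor and cover both regularized zero-forcing (RZF) and zero-forcing (ZF). The pessimistic side is informative when the downward-shifted equations have a positive solution. Under computable conditions, the inequalities give a guaranteed ZF downlink rate with inter-subnetwork interference, and a finite-size error bound for a recent RZF and ZF rate estimator.

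**Index Terms:** clustered cell-free networks, downlink rate, random matrix theory, deterministic equivalent, zero-forcing

## I. Introduction

Dense wireless networks need cooperation among base stations (BSs) to control interference. Clustered cell-free networks limit its cost by precoding jointly only within subnetworks [1]. Their design requires many evaluations of the ergodic rate. Simulation is expensive, and finite-size analyses of distributed arrays generally resort to approximations [2].

Random matrix theory replaces simulation by fixed-point equations. Such deterministic equivalents are known for variance profiles [3] and for user-dependent covariances [4]. Asymptotic ZF versions hold under nondegeneracy assumptions [4], [5]. Niu, Hao, Wu and Wang [6] developed an element-wise estimator, SERE, which includes inter-subnetwork interference. Their RZF analysis is asymptotic, and their ZF formula is supported by simulation. This leaves open how accurate the estimate is for a given user of a given network.

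Existing finite-size results answer part of that question. The resolvent estimates of [7] and [8, Thm. 2.8] deteriorate as the regularization vanishes. The spectral bounds of [8] can reach zero regularization, at the price of logarithmic factors in the dimension. The dimension-free theory of [9], [10] requires all rows to have the same covariance.

The obstacle is that a spatially extended network need not have a spectral gap. If each user hears a fixed number of antennas, rare local fades make the Gram matrix nearly singular as the network grows. A size-free ZF theorem must therefore control entries of the inverse without controlling its norm.

This paper proves such a theorem for independent Rayleigh channels with arbitrary covariances. Theorem 1 places the resolvent between two shifted deterministic equivalents, one of which is trivial if its equations have no positive solution. Theorem 2 bounds the SERE rate error when explicit parameters are small. Corollary 2 gives a ZF rate guarantee with explicit constants.

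The proof adapts the barrier method of Marcus, Spielman and Srivastava [11]. Users are replaced one at a time, as in [9]. The auxiliary Gaussian vector below is the bosonic field of the supersymmetric method, which gave volume-independent bounds for a different model in [13]. The key new step shows that the determinant in the density of this vector becomes plurisubharmonic after a small correction. A related Gaussian correlation inequality appears in [14].

## II. System Model

### A. Signal Model

The network has $M$ subnetworks, whose index is omitted when only one is involved. A subnetwork has $N$ antennas and $K$ single-antenna users. Its channel matrix $G$, known to its BSs, has rows $h_i^\dagger$ with
$$h_i\sim\mathcal{CN}(0,\Theta_i),\qquad \theta_i:=\|\Theta_i\|>0 .$$
Diagonal $\Theta_i$ give the model of [6], and $\theta_i$ is then the strongest link gain of user $i$.

For a regularization $\alpha>0$, written $N_m\alpha_m$ in [6], define
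$$Q=(\alpha I+GG^\dagger)^{-1},\qquad R=\Big(I+\alpha^{-1}\sum_ih_ih_i^\dagger\Big)^{-1}.$$
At $\alpha=0$, $Q_{kk}$ and $R$ denote the monotone limits. A superscript $(k)$ means that user $k$ is deleted. The Schur complement and rank-one update formulas give
$$Q_{kk}^{-1}=\alpha+h_k^\dagger R^{(k)}h_k,\qquad R\preceq R^{(k)},\qquad \operatorname{tr}(R^{(k)}-R)\le1. \tag{1}$$

The precoder is $F=G^\dagger Q$, which is RZF for $\alpha>0$ and ZF for $\alpha=0$. Subnetwork $n$ scales $F_n$ by $\sqrt{P_n/p_n}$, where $p_n=\operatorname{tr}F_nF_n^\dagger$ and $P_n$ is its power.

### B. Achievable Rate

Fix user $k$ in subnetwork $m$. Its channel from subnetwork $n\ne m$ is $g_n\sim\mathcal{CN}(0,\Xi_n)$, and all channel vectors are independent. With noise power $N_0>0$, its ergodic rate is $\mathcal R_k=\mathbb E\log_2(1+\gamma_k)$, where
$$\gamma_k=\frac{(P_m/p_m)(1-\alpha Q_{kk})^2}{N_0+(P_m/p_m)I_k+\sum_{n\ne m}P_nU_n/p_n}. \tag{2}$$
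Here $I_k=\alpha^2((Q^2)_{kk}-Q_{kk}^2)$ and $U_n=g_n^\dagger F_nF_n^\dagger g_n$.

## III. Element-Wise Finite-Size Analysis

For a real shift $t$, consider the equations
$$\phi_i=\frac1{\alpha+t\theta_i+\operatorname{tr}\Theta_i\Psi_\phi},\qquad \Psi_\phi=\Big(I+\sum_i\phi_i\Theta_i\Big)^{-1}. \tag{3}$$
Call a positive vector $c$ a *certificate for $t$* if
$$c_i(\alpha+t\theta_i+\operatorname{tr}\Theta_i\Psi_c)\ge1\quad\text{for all }i. \tag{4}$$
If a certificate exists, the iteration of (3) from $\phi=0$ increases, stays below $c$, and converges to the least positive solution $\phi[t]$. We write $\Psi[t]=\Psi_{\phi[t]}$. If none exists, we set $\phi_i[t]=\infty$ and $\Psi[t]=0$. A certificate always exists when all $\alpha+t\theta_i>0$. The usual deterministic equivalent is the case $t=0$.

For a random variable $X$ and $q\neq0$, write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. A function on $\mathbb C^N$ is *plurisubharmonic* (psh) if it is subharmonic on every complex line.

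**Lemma 1.** Let $h\sim\mathcal{CN}(0,\Theta)$ and $V=a+h^\dagger Ah$, where $a>0$ and $A\succeq0$. Let $\mu=\mathbb EV$ and $q\ge1$.

(a) The law of $V$ is unchanged if $A$ and $\Theta$ are exchanged.

(b) If $A\preceq I$ and $\|\Theta\|\le\theta$, then $\|V\|_q\le\mu+(q-1)\theta$ and $\|V\|_{-q}\ge\mu-q\theta$.

(c) If $W=W(h)\ge0$ is continuous, psh and of polynomial growth, then
$$\mathbb E[WV^{-q}]\le\mathbb EW\,\mathbb EV^{-q},\qquad \mathbb E[WV]\ge\mathbb EW\,\mathbb EV .$$

*Proof:* See Appendix A.

Let $\partial_C$ be the derivative in the Hermitian direction $C$. For $a_i>0$ and $C_i\succeq0$, put
$$\mathcal P(B)=\prod_i(a_i+\partial_{C_i})\det B=\Big(\prod_ia_i\Big)\,\mathbb E\det\Big(B+\sum_i\frac{\zeta_i\zeta_i^\dagger}{a_i}\Big), \tag{5}$$
with independent $\zeta_i\sim\mathcal{CN}(0,C_i)$. The two forms agree because the determinant is affine in rank-one directions.

For $B\succ0$, define $\Phi_{\mathcal P}(B)$ by $\partial_A\log\mathcal P=\operatorname{tr}A\Phi_{\mathcal P}$. It is a weighted average of the inverses of the matrices in (5). Hence
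$$0\prec\Phi_{\mathcal P}(B)\preceq B^{-1},\qquad \mathcal P(B+vv^\dagger)=\mathcal P(B)\big(1+v^\dagger\Phi_{\mathcal P}(B)v\big). \tag{6}$$

**Lemma 2.** (a) Let $B\succeq I$, $A,C\succeq0$ and $\|C\|\le\theta$. Put $f(z)=\operatorname{tr}A\Phi_{\mathcal P}(B+zC)$ and $d=-f'(0)$. Then $0\le d\le\theta f(0)$, and for $c\ge0$,
$$f(0)-cd\le f(c)\le f(0)-\frac{cd}{1+c\theta},\qquad f(0)\le(1+c\theta)f(c).$$

(b) Let $\|C_i\|\le\theta_i$, $c_i>0$ and $T=I+\sum_ic_iC_i$.

- If $1/c_i\le a_i+\operatorname{tr}C_iT^{-1}-\theta_i$ for all $i$, then $\Phi_{\mathcal P}(I)\succeq T^{-1}$.
- If $1/c_i\ge a_i+\operatorname{tr}C_iT^{-1}+\theta_i$ for all $i$, then $\Phi_{\mathcal P}(I)\preceq T^{-1}$.

*Proof:* See Appendix B.

**Lemma 3.** Let $\alpha>0$, and given $G$ draw $w\sim\mathcal{CN}(0,R)$. Put
$$S_i(w)=\alpha+w^\dagger\Theta_iw,\qquad C_i(w)=\Theta_i-\frac{\Theta_iww^\dagger\Theta_i}{S_i(w)} .$$
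Let $Z(w)=\mathcal P(I)$ be given by (5) with $a_i=\alpha$ and $C_i=C_i(w)$. Let $\Phi^{(i)}$ be the corresponding matrix $\Phi_{\mathcal P}(I)$ with factor $i$ omitted. Then the unconditional density of $w$ is
$$\pi^{-N}e^{-|w|^2}Z(w)\prod_iS_i(w)^{-1}. \tag{7}$$
Moreover, suppose that constants $\varepsilon_i$ satisfy $\varepsilon_i\ge\theta_i/(\alpha+\operatorname{tr}C_i\Phi^{(i)})$ for every $w$. Then $Z\prod_iS_i^{\varepsilon_i}$ is psh.

*Proof:* See Appendix C.

These lemmas give the main result.

**Theorem 1.** Let $h_i\sim\mathcal{CN}(0,\Theta_i)$ be independent. For all $K$ and $N$, all $\alpha\ge0$ and every user $k$,
$$\Psi[-2]\preceq\mathbb ER\preceq\Psi[2], \tag{8}$$
$$\phi_k[2]\le\|Q_{kk}\|_{-1}\le\mathbb EQ_{kk}\le\phi_k[-2]. \tag{9}$$
For every $q\ge2$,
$$\phi_k[8q]\le\|Q_{kk}\|_{-q}\le\|Q_{kk}\|_q\le\phi_k[-2q]. \tag{10}$$
By convention, a bound with a negative shift is trivial when that shift has no certificate.

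*Proof:* The middle inequalities in (9) and (10) are Jensen's inequality. The others are proved in four stages, with $\alpha>0$ in the first three.

*1) Positive shifts.* Take $(q,t)=(1,2)$, or $q\ge2$ and $t=8q$. Fix a nonzero $A\succeq0$. Put $a_i=\alpha+(t-1)\theta_i$ and
$$\mathcal P_l=\prod_{i\le l}(a_i+\partial_{\Theta_i})\det,\qquad X_l=\operatorname{tr}A\,\Phi_{\mathcal P_l}\Big(I+\alpha^{-1}\sum_{i>l}h_ih_i^\dagger\Big).$$
Then $X_0=\operatorname{tr}AR$, and $X_K\le\operatorname{tr}A\Psi[t]$ by Lemma 2(b). We show that $\|X_{l-1}\|_q\le\|X_l\|_q$.

Condition on $B=I+\alpha^{-1}\sum_{i>l}h_ih_i^\dagger$, and drop the index $l$ from $h,\Theta,\theta$. Set
$$\Phi=\Phi_{\mathcal P_{l-1}}(B),\qquad f=\operatorname{tr}A\Phi,\qquad H=-\partial_A\Phi,\qquad d=\operatorname{tr}\Theta H .$$
Lemma 2(a) gives $H\succeq0$ and $d\le\theta f$. With $U=h^\dagger Hh$, logarithmic differentiation in (5) and (6) yields
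$$X_{l-1}=f-\frac{U}{\alpha+h^\dagger\Phi h},\qquad X_l=f-\frac d{a_l+\operatorname{tr}\Theta\Phi}.$$
For $V=a+h^\dagger\Phi h$ with mean $\mu$, we have $\mathbb EUV=d\mu+\operatorname{tr}H\Theta\Phi\Theta\le d(\mu+\theta)$. By Cauchy–Schwarz,
$$\mathbb E[U/V]\ge d/(\mu+\theta).$$
Taking $a=\alpha$ settles $q=1$.

For $q\ge2$, take $a=\alpha+4q\theta$, so that $0\le X_{l-1}\le f-U/V$. Since $U^2$ is convex in $h$, it is psh, and Lemma 1 gives $\mathbb E[U^2/V^2]\le2d^2/(\mu-2\theta)^2$. Using $(1-x)^q\le1-qx+\binom q2x^2$ on $[0,1]$, we obtain
$$\mathbb E\Big(\frac{X_{l-1}}f\Big)^q\le1-\frac{qd}f\Big[\frac1{\mu+\theta}-\frac{(q-1)\theta}{(\mu-2\theta)^2}\Big].$$
Since $\mu\ge4q\theta\ge8\theta$,
$$(\mu+\theta)(\mu+(4q-1)\theta)\le2\mu(\mu+\theta)\le4(\mu-2\theta)^2 .$$
The bracket is therefore at least $1/(\mu+(4q-1)\theta)=1/(a_l+\operatorname{tr}\Theta\Phi)$. By Bernoulli's inequality, the conditional moment is at most $(X_l/f)^q$.

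Thus $\|\operatorname{tr}AR\|_q\le\operatorname{tr}A\Psi[t]$, which includes the upper bound in (8). By (1) and Lemma 1(b),
$$\|Q_{kk}^{-1}\|_q\le\alpha+q\theta_k+\operatorname{tr}\Theta_k\Psi[t]\le1/\phi_k[t].$$

*2) A plurisubharmonic weight.* Let $q\ge1$ and assume that $c=\phi[-2q]$ is finite. Write $\Psi=\Psi_c$ and $s_i=\alpha+\operatorname{tr}\Theta_i\Psi$, so that $1/c_i=s_i-2q\theta_i>0$.

Apply Lemma 3 to any subset $\mathcal U$ of the users. Sums and products in stages 2 and 3 run over $\mathcal U$. The matrix $\Theta_i-C_i(w)$ is positive semidefinite with trace at most $\theta_i$. Hence
$$\alpha+\operatorname{tr}C_i\Psi\ge s_i-\theta_i\ge1/c_i+\theta_i .$$
Also $(I+\sum_{j\ne i}c_jC_j)^{-1}\succeq\Psi$. Lemma 2(b) now gives $\Phi^{(i)}\succeq\Psi$ for every $w$.

We may therefore take $\varepsilon_i=\theta_i/(s_i-\theta_i)$ in Lemma 3. The function $W=Z\prod_iS_i^{\varepsilon_i}$ is psh, and it has polynomial growth because $Z$ is bounded. Put $n_i=1+\varepsilon_i$. The law of $w$ is then the case $\sigma=0$ of the probability density
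$$\rho_\sigma(w)\propto W(w)\,e^{-|w|^2}\prod_i(\sigma+S_i(w))^{-n_i},\qquad\sigma\ge0 .$$

*3) Negative shifts.* For every user $i$, whether in $\mathcal U$ or not, let $r_i(\sigma)=\|(\sigma+S_i)^{-1}\|_q$ under $\rho_\sigma$. We claim that
$$r_i(\sigma)\le\frac1{s_i-q\theta_i}\ \ \forall i\quad\Longrightarrow\quad r_i(\sigma)\le\frac1{\sigma+s_i-q\theta_i}\ \ \forall i. \tag{11}$$

Let $Y_i\sim\mathrm{Gamma}(n_i,1)$ be independent of each other and of $w$. Put
$$x_i=\frac{Y_i}{\sigma+S_i(w)},\qquad T_x=I+\sum_ix_i\Theta_i .$$
The factors $(\sigma+S_i)^{-n_i}$ cancel in the joint density of $(w,x)$. Given $x$, the law of $w$ is thus $\mathcal{CN}(0,T_x^{-1})$ reweighted by $W$. Fix a user $j$, let $a=\sigma+\alpha$, and let $h\sim\mathcal{CN}(0,\Theta_j)$ be independent of $x$. Lemma 1(c) and (a) give
$$r_j(\sigma)\le\big\|(a+h^\dagger T_x^{-1}h)^{-1}\big\|_q. \tag{12}$$

Assume the hypothesis of (11). For a unit vector $u$, put $\nu_i=u^\dagger\Theta_iu/(s_i-q\theta_i)$ and $V=1+\sum_i\nu_iY_i$. Minkowski's inequality, conditionally on the $Y_i$, gives $\|u^\dagger T_xu\|_q\le\|V\|_q$.

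Let $E$ be an independent unit exponential variable. Size-biasing $Y_i$ adds $E$ to it, so
$$\mathbb EV^q=\mathbb EV^{q-1}+\sum_in_i\nu_i\,\mathbb E(V+\nu_iE)^{q-1}.$$
Here $V+\nu_iE\le Ve^{\nu_iE}$ and $(q-1)\nu_i<1$. Hölder's inequality then gives
$$\|V\|_q\le1+\sum_i\frac{n_i\nu_i}{1-(q-1)\nu_i}\le1+\sum_i\frac{s_i\,u^\dagger\Theta_iu}{(s_i-\theta_i)(s_i-(2q-1)\theta_i)} .$$
The last denominator is at least $s_i(s_i-2q\theta_i)=s_i/c_i$. By homogeneity,
$$\|u^\dagger T_xu\|_q\le u^\dagger\Psi^{-1}u\quad\text{for all }u\in\mathbb C^N. \tag{13}$$

Now use the identity
$$(a+h^\dagger T^{-1}h)^{-1}=\min_u\{u^\dagger Tu+|1-h^\dagger u|^2/a\}.$$
For fixed $h$, insert the minimizer for $T=\Psi^{-1}$ into the expression for $T=T_x$, and apply (13). With (12) and Lemma 1(b), this gives
$$r_j(\sigma)\le\|(a+h^\dagger\Psi h)^{-1}\|_q\le(\sigma+s_j-q\theta_j)^{-1},$$
which proves (11).

The functions $r_i$ are continuous and satisfy $r_i(\sigma)\le1/\sigma$. The hypothesis of (11) therefore holds on a closed set containing all large $\sigma$. By (11), that set is also open in $(0,\infty)$, so it is all of $[0,\infty)$.

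Take $\mathcal U$ to be all users except $k$. By (1) and Lemma 1(a), $Q_{kk}^{-1}$ has the law of $S_k(w)$. Hence $\|Q_{kk}\|_q=r_k(0)\le\phi_k[-2q]$.

Next take all users, with $q=1$ and $\sigma=0$. Lemma 1(c), operator convexity of the inverse and (13) give
$$\mathbb ER=\mathbb Eww^\dagger\succeq\mathbb ET_x^{-1}\succeq(\mathbb ET_x)^{-1}\succeq\Psi[-2].$$

*4) Zero-forcing.* A solution of (3) at $\alpha=0$ is a certificate for every $\alpha>0$. The bounds with negative shifts therefore pass to $\alpha=0$ by monotone convergence. For $t>0$ and $\alpha\le\epsilon t\min_i\theta_i$, induction on the iterates shows that $\phi[t]$ is at least $(1+\epsilon)^{-1}$ times its value at $\alpha=0$. Letting $\epsilon\to0$ gives the remaining bounds. ∎

From now on, $\phi=\phi[0]$ and $\Psi=\Psi[0]$. We assume that $\phi$ is finite, which is automatic for $\alpha>0$. The width of the bracket is controlled by
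$$\omega=\|\Psi^{-1}\|\,\max_i\theta_i\phi_i .$$

**Corollary 1.** For $0\le t\le1/(5\omega)$,
$$\frac{\phi}{1+t\omega}\le\phi[t]\le\phi[-t]\le(1+2t\omega)\phi .$$
In particular, if $\omega\le1/10$, then
$$\frac{\phi_k}{1+2\omega}\le\mathbb EQ_{kk}\le(1+4\omega)\phi_k .$$
If $\omega\le1/20$, then $\|Q_{kk}-\phi_k\|_2\le5\sqrt\omega\,\phi_k$. For $32\omega\le x\le1$,
$$\Pr\{|\ln(Q_{kk}/\phi_k)|>x\}\le2e^{-x^2/(32\omega)} .$$

*Proof:* Let $\delta=1/\|\Psi^{-1}\|\le1$, so that $\theta_i\phi_i\le\omega\delta$.

For $c=(1+y)\phi$ we have $\Psi_c^{-1}\preceq(1+y-y\delta)\Psi^{-1}$. The left side of (4) at shift $-t$ is thus at least $1+y\delta/(1+y)-(1+y)t\omega\delta$. This is at least $1$ for $y=2t\omega\le2/5$.

For $c=\phi/(1+y)$ with $y=t\omega$, we have $\Psi_c\preceq(1+y)\Psi/(1+y\delta)$. The left side of (4) at shift $t$ is then at most $1/(1+y\delta)+y\delta/(1+y)\le1$. Suppose that $b=\max_ic_i/\phi_i[t]>1$. Then $\Psi_c\succ\Psi[t]/b$, which forces $c_i<b\phi_i[t]$ for all $i$, a contradiction.

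The moment bounds follow from Theorem 1. The tail bound follows from (10) and Markov's inequality with $q=x/(16\omega)$. ∎

To state the rate result, let $\lambda$ and $\Gamma$ solve the linear system
$$\lambda_i=\phi_i^2(1+\operatorname{tr}\Theta_i\Gamma),\qquad\Gamma=\Psi\Big(\sum_i\lambda_i\Theta_i\Big)\Psi. \tag{14}$$
In (2), replace $Q_{kk}$, $(Q^2)_{kk}$, $p_n$ and $U_n$ by $\phi_k$, $\lambda_k$, $\bar p_n=\operatorname{tr}\Gamma_n$ and $\bar U_n=\operatorname{tr}\Xi_n\Gamma_n$. Call the result $\bar\gamma_k$ and its denominator $\bar J$. For diagonal covariances, $\bar{\mathcal R}_k=\log_2(1+\bar\gamma_k)$ is the SERE estimate of [6].

Let $\tau_n=\sum_i\phi_{n,i}$, and let $\omega$ now be the maximum over the subnetworks. Define
$$\eta=\sqrt\omega\,\ln\frac1\omega,\qquad\kappa=\max_{n\ne m}\frac{(\sum_i\phi_{n,i}^2)^{1/2}}{\tau_n},$$
$$e_k=\eta\Big(\frac1{1-\alpha\phi_k}+\frac{\tau_m}{\bar p_m}+\frac{P_m\alpha\phi_k}{\bar p_m\bar J}\Big)+(\eta+\kappa)\sum_{n\ne m}\frac{P_n\|\Xi_n\|\tau_n}{\bar p_n\bar J}.$$

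**Theorem 2.** There are absolute constants $c_0,C>0$ such that, for any nonnegative regularizations, $\omega\le c_0$ and $e_k\le c_0$ imply
$$|\mathcal R_k-\bar{\mathcal R}_k|\le Ce_k+Ce_k^2\ln\big(1+P_m\operatorname{tr}\Theta_k/N_0\big).$$
If all subnetworks use ZF, then $e_k=2\eta+(\eta+\kappa)\sum_{n\ne m}P_n\|\Xi_n\|/\bar J$.

*Proof:* See Appendix D.

Here $\kappa^{-2}$ is an effective number of interfering streams. The last sum compares the worst-case leakage with the predicted noise plus interference.

## IV. Algorithm

Theorem 1 also gives a rate guarantee without unspecified constants. Let $\tau_n[t]=\sum_i\phi_{n,i}[t]$. For $n\neq m$, choose $s_n>0$ with $B_n=I-s_n\Xi_n\succ0$. Let $\tau_n'[t]$ be the same sum computed with the covariances $B_n^{-1/2}\Theta_{n,i}B_n^{-1/2}$.

**Corollary 2.** Suppose that every subnetwork uses ZF and has a certificate for $-2$. Then
$$\mathcal R_k\ge\log_2\Bigg(1+\frac{P_m/\tau_m[-2]}{N_0+\sum_{n\ne m}\frac{P_n}{s_n}\ln\frac{\tau_n[-2]}{\tau_n'[2]}}\Bigg). \tag{15}$$
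If $M=1$, then also $\mathcal R_k\le\log_2\big(1+P_1/(N_0\tau_1[2])\big)$.

*Proof:* Under ZF, $p_n=\operatorname{tr}Q_n$. The corresponding trace for the modified channel is
$$p_n'=\min\{\operatorname{tr}F^\dagger B_nF:G_nF=I\}\le p_n-s_n\operatorname{tr}\Xi_nF_nF_n^\dagger .$$
Hence $s_n\mathbb E[U_n/p_n]\le\mathbb E\ln(p_n/p_n')$. By (9) and the reverse Minkowski inequality, $\mathbb Ep_n\le\tau_n[-2]$ and $\|p_n'\|_{-1}\ge\tau_n'[2]$. Jensen's inequality then bounds $\mathbb E\ln\gamma_k$ below by the logarithm of the fraction in (15). Convexity of $\log_2(1+e^x)$ gives (15). The upper bound follows from $\mathbb E[1/p_1]\le1/\tau_1[2]$ and concavity. ∎

**Algorithm 1 (certified ZF rate).**

1. In each subnetwork, iterate (3) from $0$ at a shift slightly below $-2$, until the iterate satisfies (4) for $t=-2$. Its sum is an upper bound on $\tau_n[-2]$. Report failure if a denominator becomes nonpositive or the iteration budget is exhausted.
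2. For $n\ne m$, iterate (3) from $0$ at $t=2$ with the modified covariances. The sum of any iterate is a lower bound on $\tau_n'[2]$.
3. Insert these bounds into (15).

Any output is a valid bound after finitely many iterations. For diagonal covariances, each iteration costs $O(KN)$ operations, as in SERE.

## V. Performance Evaluation

The following examples are evaluated analytically.

*Bounded gain spread.* Suppose that $N>K$ and that every $\Theta_i$ has condition number at most $\chi$. Since $\operatorname{tr}(I-\Psi)=\sum_i\phi_i\operatorname{tr}\Theta_i\Psi\le K$, we have $\theta_i\phi_i\le\chi/(N-K)$. Hence $\omega\le\chi^2N/(N-K)^2$ for all $\alpha>0$, and by a limit for $\alpha=0$. For fixed $\chi$ and $N/K$, every diagonal entry has relative bias $O(1/N)$, uniformly down to ZF.

*An extended network.* Place $N=\beta K$ antennas on a ring, with $\beta\ge2$ an integer. User $i$ has independent unit-gain links to antennas $\beta i+1,\dots,\beta i+L$, where $L\le N$ is a multiple of $\beta$. At $\alpha=0$, with $b=L(1-1/\beta)$,
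$$\frac1{\phi[t]}=\frac{b+t+\sqrt{(b+t)^2+4tL/\beta}}2 .$$
Table I shows the resulting brackets for $M=1$. They hold for every ring length and transmit power.

**Table I. ZF brackets on the ring with $\beta=4$ (rounded).**

| $L$ | $1/\phi[-2]$ | $1/\phi[0]$ | $1/\phi[2]$ | Maximum width of the rate bracket (bit) |
|---|---|---|---|---|
| 16 | 9.12 | 12 | 14.55 | 0.67 |
| 64 | 45.29 | 48 | 50.63 | 0.16 |
| 256 | 189.32 | 192 | 194.66 | 0.04 |

For fixed $L$, the smallest eigenvalue of $GG^\dagger$ is at most $\min_i|h_i|^2$, which tends to $0$ in probability as $K\to\infty$. The brackets thus hold where no uniform spectral gap exists.

*Sharpness.* Take $\Theta_i=I$ and $\alpha=0$, so that $Q_{kk}^{-1}\sim\mathrm{Gamma}(N-K+1,1)$. For $N=2K$, we have $\mathbb EQ_{kk}/\|Q_{kk}\|_{-1}=1+\omega/2$. No bracket of the form (9) can therefore have relative width $o(\omega)$.

For $K=1$ and $q=N\geq2$, we have $\|Q_{11}\|_q=\infty$, although (3) has a positive solution at $t=-(\sqrt q-1)^2$. The shift $-2q$ in (10) is thus asymptotically optimal within a factor of two.

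*Limitations.* Under ZF, a certificate for $-2$ requires $\operatorname{tr}\Theta_i>2\theta_i$ for every user. This fails when one antenna dominates a user's channel, as can happen with the single-antenna BSs simulated in [6]. Only the bounds with positive shifts are then informative. Line-of-sight components and non-Gaussian fading are not covered.

## VI. Conclusion

For independent Rayleigh channels with arbitrary covariances, the deterministic equivalent bounds the finite system once each regularization is shifted by a constant multiple of the covariance norm. Whenever the downward-shifted equations have a positive solution, this gives two-sided element-wise bounds at every network size, including under ZF. The bounds certify ZF downlink rates in clustered networks and control the SERE error when $\omega$ and $e_k$ are small.

## Appendix A: Proof of Lemma 1

In law, $V=a+\sum_l\nu_lE_l$, where the $E_l$ are independent unit exponentials and the $\nu_l$ are the eigenvalues of $A\Theta$. This proves (a).

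Integration by parts gives, for real $r$,
$$\mathbb EV^{r+1}=\mu\,\mathbb EV^r+r\,\mathbb E\Big[V^{r-1}\sum_l\nu_l^2E_l\Big].$$
In (b), $0\le\sum_l\nu_l^2E_l\le\theta V$. Take $r=q-1$ and $r=-q$, and apply Hölder's inequality.

For (c), the Gaussian mean of $W$ increases with the covariance. Indeed, one can add independent rank-one circular Gaussian vectors one at a time and use the sub-mean-value inequality on circles. Reweighting by $e^{-sV}$, with $s\ge0$, gives a circular Gaussian law with smaller covariance. Therefore
$$\mathbb E[We^{-sV}]\le\mathbb EW\,\mathbb Ee^{-sV}.$$
Integrating against $s^{q-1}ds$ gives the first inequality. Differentiating at $s=0$ gives the second. ∎

## Appendix B: Proof of Lemma 2

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use the following standard facts [11], [12]. The polynomial $\det(B+\sum_jz_jA_j)$ is stable for $B\succ0$ and $A_j\succeq0$. Stability is preserved by $a+\partial_{z_j}$ for $a>0$. It is also preserved by setting $z_j=0$, unless the result vanishes identically.

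(a) By these facts, $\mathcal P(B+zC+sA)$ and $\mathcal P(B+zC)$ are stable. For $\operatorname{Im}z>0$, the roots $s_j$ of the first polynomial are nonzero and lie in the closed lower half-plane. So $f(z)=-\sum_j1/s_j$ has nonpositive imaginary part. A real rational function with this property has the form
$$f(z)=f_\infty-bz+\sum_j\frac{b_j}{z+r_j},\qquad b,b_j\ge0,\quad r_j\in\mathbb R .$$
Since $B+zC\succ0$ for $z>-1/\theta$, every pole satisfies $r_j\ge1/\theta$. Since $f\ge0$ on $[0,\infty)$, we have $b=0$ and $f_\infty\ge0$. All the stated inequalities now hold term by term.

(b) Let $\mathcal P_l$ contain the first $l$ factors of (5). Put $B_l=I+\sum_{i>l}c_iC_i$ and $\Phi_l=\Phi_{\mathcal P_l}(B_l)$. This sequence starts at $T^{-1}$ and ends at $\Phi_{\mathcal P}(I)$.

For $A\succeq0$, let $f(z)=\operatorname{tr}A\Phi_{\mathcal P_{l-1}}(B_l+zC_l)$ and $d=-f'(0)$. Let $g$ be the same function with $A=C_l$. Then
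$$\operatorname{tr}A\Phi_{l-1}=f(c_l),\qquad\operatorname{tr}A\Phi_l=f(0)-\frac d{a_l+g(0)} .$$

In the first case, assume inductively that $\Phi_{l-1}\succeq T^{-1}$. Then $a_l+g(0)\ge a_l+g(c_l)\ge1/c_l+\theta_l$. The upper bound on $f(c_l)$ in (a) gives $\Phi_l\succeq\Phi_{l-1}$.

In the second case, assume that $\Phi_{l-1}\preceq T^{-1}$. Then $c_lg(c_l)\le1$, so (a) gives $g(0)\le g(c_l)+\theta_l$. Hence $a_l+g(0)\le1/c_l$. The bound $f(c_l)\ge f(0)-c_ld$ gives $\Phi_l\preceq\Phi_{l-1}$. ∎

## Appendix C: Proof of Lemma 3

The density of $w$ is
$$\pi^{-N}e^{-|w|^2}\,\mathbb E\Big[\det(R^{-1})\prod_ie^{-|h_i^\dagger w|^2/\alpha}\Big].$$
The $i$-th exponential has mean $\alpha/S_i$, and reweighting by it changes the covariance of $h_i$ to $C_i(w)$. With (5), this proves (7).

Fix $w$ and a direction $\xi$, and drop the index $i$. For small complex $z$, put
$$b=\Theta w/S,\qquad v=C\xi,\qquad y=z/(1+zb^\dagger\xi).$$
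Direct computation gives
$$\Theta(w+z\xi)=(1+zb^\dagger\xi)(Sb+yv),$$
$$S(w+z\xi)=|1+zb^\dagger\xi|^2\,(S+|y|^2\xi^\dagger C\xi).$$
Hence $\partial_z\partial_{\bar z}\log S=\xi^\dagger C\xi/S$ at $z=0$. With $L=I-\bar yb\xi^\dagger$, the same formulas give
$$C(w+z\xi)=LCL^\dagger-|z|^2\frac{vv^\dagger}S+O(|z|^3). \tag{16}$$

Let $\tilde Z(z)$ be (5) at $B=I$, with $a_i=\alpha$ and covariances $L_iC_iL_i^\dagger$. Up to a constant factor,
$$\tilde Z(z)=\mathbb E\det\Big(I+\alpha^{-1}\sum_i(L_i\zeta_i)(L_i\zeta_i)^\dagger\Big).$$
Each $L_i$ is antiholomorphic in $z$. By the Cauchy–Binet formula, $\tilde Z$ is an average of sums of squared moduli of antiholomorphic functions. Thus $\log\tilde Z$ is subharmonic.

The derivative of $\log Z$ with respect to $C_i$ is $\Phi^{(i)}/(\alpha+\operatorname{tr}C_i\Phi^{(i)})$. Also $v_i^\dagger\Phi^{(i)}v_i\le|v_i|^2\le\theta_i\,\xi^\dagger C_i\xi$. So (16) gives, at $z=0$,
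$$\partial_z\partial_{\bar z}\log Z\ge-\sum_i\frac{v_i^\dagger\Phi^{(i)}v_i}{S_i(\alpha+\operatorname{tr}C_i\Phi^{(i)})}\ge-\sum_i\varepsilon_i\,\partial_z\partial_{\bar z}\log S_i .$$
Therefore $\log Z+\sum_i\varepsilon_i\log S_i$ is psh, and so is its exponential. ∎

## Appendix D: Proof of Theorem 2

Here $C$ denotes absolute constants, and $\omega\le1/180$. Under ZF, Corollary 1 shows that $GG^\dagger$ is almost surely invertible.

*1) Perturbation.* Let $\hat A=\operatorname{diag}(aI_K,A)$ be Hermitian with norm at most $1$. For real $|s|\le1/2$, define
$$X_i(s)=\min\{z^\dagger(I+s\hat A)z:\ [\sqrt\alpha I,\ G]z=\mathbf e_i\}.$$
This is $Q_{ii}$ for the regularization $\alpha/(1+sa)$ and the channel $G(I+sA)^{-1/2}$. Let $\phi(s)$ be the deterministic equivalent of that system.

The vector $3\phi/2$ is a certificate for this system at $t=0$. Its parameter $\omega$ is consequently at most nine times the original one. By Corollary 1,
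$$\|X_i(s)-\phi_i(s)\|_2\le C\sqrt\omega\,\phi_i. \tag{17}$$

Let $z_0=(\sqrt\alpha Q\mathbf e_i,F\mathbf e_i)$ be the minimizer at $s=0$, and let $\Pi$ project onto the kernel of the constraint matrix. Then
$$X_i(s)=|z_0|^2+sz_0^\dagger\hat Az_0-s^2z_0^\dagger\hat A\Pi(I+s\Pi\hat A\Pi)^{-1}\Pi\hat Az_0 .$$
Every Taylor coefficient is thus at most $Q_{ii}$ in modulus.

The function $\phi_i(s)$ likewise has a power series with coefficients bounded by $\phi_i$. To see this, replace each user by $r$ independent users with covariance $\Theta_i\otimes I_r/r$, and replace $A$ by $A\otimes I_r$. This preserves $\phi(s)$ and divides $\omega$ by $r$. Then $\mathbb EX_i(s)\to\phi_i(s)$, and we pass to a subsequence along which all coefficients converge.

Truncate the series of $X_i-\phi_i$ at degree $j=\lceil\log_2(1/\omega)\rceil$. The remainder has $L^2$ norm at most $C\omega\phi_i$. Bernstein's inequality states that $|u'(0)|\le2j\max_{[-1/2,1/2]}|u|$ for polynomials $u$ of degree at most $j$, and it extends to $L^2$-valued polynomials by duality. With (17),
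$$\|X_i'(0)-\phi_i'(0)\|_2\le C\eta\phi_i,\qquad X_i'(0)=a\alpha(Q^2)_{ii}+(F^\dagger AF)_{ii}. \tag{18}$$

*2) The SERE terms.* The matrix $\mathcal L_{ij}=\delta_{ij}\phi_i^{-2}-\operatorname{tr}\Theta_i\Psi\Theta_j\Psi$ is symmetric with nonpositive off-diagonal entries. It has a nonnegative inverse because $(\mathcal L\phi)_i=\alpha+\operatorname{tr}\Theta_i\Psi^2>0$. Equation (14) reads $\mathcal L\lambda=\mathbf 1$, and differentiating the perturbed equations gives
$$(\mathcal L\phi'(0))_i=a\alpha+\operatorname{tr}\Theta_i\Psi A\Psi .$$
For $(a,A)=(1,0)$, this gives $\phi'(0)=\alpha\lambda$. For $a=0$, symmetry gives $\sum_i\phi_i'(0)=\operatorname{tr}A\Gamma$. Write $\bar I_k=\alpha^2(\lambda_k-\phi_k^2)$. Since $\alpha Q_{kk}\le1$ and $\alpha\phi_k\le1$, (17) and (18) imply
$$\|I_k-\bar I_k\|_2\le C\eta\alpha\phi_k,\qquad\|\operatorname{tr}A(FF^\dagger-\Gamma)\|_2\le C\eta\|A\|\tau. \tag{19}$$
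Under ZF, the choice $A=I$ gives $\phi(s)=(1+s)\phi$. Hence $\bar p=\tau$, which yields the stated form of $e_k$.

*3) Cross-channel fading.* For $i\ne j$, we have $|Q_{ij}|^2=Q_{jj}(Q_{ii}-Q_{ii}^{(j)})$. By (1) and (8), $\mathbb EQ_{ii}^{(j)}\ge\phi_i[2]$, while $Q_{ii}^{(j)}\le Q_{ii}$. So $Q_{ii}^{(j)}$ satisfies the mean and $L^2$ bounds of Corollary 1.

The difference $Q_{ii}-Q_{ii}^{(j)}$ therefore has mean at most $C\omega\phi_i$ and $L^2$ norm at most $C\sqrt\omega\,\phi_i$. Writing $Q_{jj}=\phi_j+(Q_{jj}-\phi_j)$ gives $\mathbb E|Q_{ij}|^2\le C\omega\phi_i\phi_j$. Thus $\mathbb E\operatorname{tr}Q_n^2\le C(\kappa^2+\omega)\tau_n^2$ for $n\ne m$.

Given $F_n$, the variance of $U_n$ is at most $\|\Xi_n\|^2\operatorname{tr}Q_n^2$, because $F_n^\dagger F_n\preceq Q_n$. The conditional second moment of $U_n/p_n$ is at most $2\|\Xi_n\|^2$. Now
$$\frac{U_n}{p_n}-\frac{\bar U_n}{\bar p_n}=\frac{U_n-\bar U_n}{\bar p_n}+\frac{U_n}{p_n}\cdot\frac{\bar p_n-p_n}{\bar p_n}.$$
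By (19), this has $L^2$ norm at most $C(\eta+\kappa)\|\Xi_n\|\tau_n/\bar p_n$.

*4) The rate.* Put
$$\Delta=\frac{\alpha|Q_{kk}-\phi_k|}{1-\alpha\phi_k}+\Big|\frac{p_m}{\bar p_m}-1\Big|+\frac{P_m|I_k-\bar I_k|}{\bar p_m\bar J}+\sum_{n\ne m}\frac{P_n}{\bar J}\Big|\frac{U_n}{p_n}-\frac{\bar U_n}{\bar p_n}\Big| .$$
The preceding steps give $\|\Delta\|_2\le Ce_k$. On the event $\Delta\le1/8$, we have $|\ln(\gamma_k/\bar\gamma_k)|\le C\Delta$, which contributes at most $Ce_k$ to the rate error. The complementary event has probability $\epsilon\le Ce_k^2$, and $\epsilon\le1/2$ if $c_0$ is small.

By Cauchy–Schwarz, $\gamma_k\le P_m|h_k|^2/N_0$, whose mean is $\varrho=P_m\operatorname{tr}\Theta_k/N_0$. Averaging over the first event shows that $\bar\gamma_k\le C\varrho$. By Jensen's inequality, the complementary event contributes at most
$$\epsilon\log_2(1+\varrho/\epsilon)+\epsilon\log_2(1+C\varrho)\le Ce_k+Ce_k^2\ln(1+\varrho).$$
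Adding the two contributions proves the theorem. ∎
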